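# THE LIMITS OF CONJUGATE DUALITY UNDER REDUCTION TO DISCRETE DELAY

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Hodge and Le extended their conjugate duality for stochastic convex problems with one discrete delay to exponential moving averages by adding state variables. We determine how far this reduction can be taken in a Brownian filtration, when the Lagrangian may be random and may encode constraints. Every proper lower semicontinuous convex functional of a square-integrable Itô process is the marginal of such a problem with one scalar auxiliary state. Duality, however, need not survive. Consider a moving average with a square-integrable kernel on a window of length $\delta$, and prolong the horizon by $\tau\ge0$. A reduction with finitely many states and no duality gap for bounded linear running costs exists if and only if the kernel is an exponential polynomial on $(0,\delta-\tau)$. For $\tau\ge\delta$ one auxiliary state serves every kernel, and for $\tau=0$ we find the exact number of states. The constraint that the state has mean zero at all times has no such gap-free reduction for any $\tau$.

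*Keywords:* Conjugate convex function; duality gap; extended formulation; moving average delay; stochastic optimal control with delay

2020 Mathematics Subject Classification: Primary 93E20; Secondary 49N15; 34K50

## 1. Introduction

A standard way to handle memory in a control problem is to enlarge the state. For deterministic delay systems this is the linear chain trick, whose scope for linear systems is characterized in [3]. For controlled diffusions, Federico and Tankov [5] obtained finite-dimensional Markovian representations when the memory kernels are exponential polynomials; see also [4] and [8]. If the memory has a finite window, the enlarged system normally retains a discrete delay, as in the treatment of polynomial kernels in [9].

Wang, Hodge and Le [12], building on [1] and [11], developed conjugate duality for the minimization of
$$\Phi(W)=\mathbb E\bigg[\int_0^T L(t,W(t),W(t-\delta),\dot W(t),H_W(t))\,dt+l(W(T))\bigg],\tag{1.1}$$
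where $\dot W$ and $H_W$ are the drift and diffusion coefficients of $W$, and $L$ and $l$ are random, extended-real-valued convex functions. They proved weak duality and characterized the primal–dual pairs at which there is no gap. They then covered the exponential moving average by making it a state. This raises two questions. Which forms of memory can be put into the form (1.1)? For which of them does the dual problem still give the correct value?

The two answers are very different. We show that *every* proper lower semicontinuous convex functional of the state, including path-dependent and mean-field ones, is obtained from a problem (1.1) by minimizing over one scalar auxiliary state (Theorem 5.1).

For the second question, let $Y(t)=\int_0^\delta k(s)X(t-s)\,ds$ with $X$ scalar and $k\in L^2(0,\delta)$. Allow the new problem to run until $T+\tau$, and require that it have no duality gap for bounded linear running costs. Let $d$ be the least order of a homogeneous linear differential equation with constant coefficients satisfied by $k$ on $(0,\delta-\tau)$. The least number of auxiliary states, beyond $X$ and $Y$, then lies between $d-1$ and $d+1$, and it equals $\max(d-1,0)$ when $\tau=0$ (Theorem 4.1). Thus, on the original horizon, the reduction of [12] extends without a gap to exponential polynomials and to no other kernels. An overrun of $\delta$, and no less, extends it to all kernels. For the constraint $\mathbb E X(t)\equiv0$, no overrun is enough (Example 5.2).

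The sufficiency of exponential polynomials when $\tau=0$ is the usual chain construction, and the connection between exponential polynomials and finite rank is classical. What is new in the lower bound is that it covers all admissible convex reformulations, with arbitrary constraints and random coefficients. Theorem 5.1 shows that no argument about the primal problem alone can prove it. Our rank argument instead pairs primal and dual solutions, in the spirit of the work of Yannakakis [13] on extended formulations. Our constructions borrow from Freivalds [6] the idea of checking a linear identity against a random test.

These constructions use random coefficients and terminal constraints. Both are permitted in the convex problems of [12, Section 2], although not in the control problems of [12, Section 4]. We do not decide whether nonrandom Lagrangians would suffice. The negative results concern reduction to discrete delay, so they do not conflict with maximum principles derived directly for general delays, such as [7].

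Section 2 fixes the setting and Section 3 proves a general lower bound for the duality gap. Section 4 treats moving averages and Section 5 treats arbitrary convex functionals.

## 2. Stochastic convex problems with discrete delay and their lifts

Let $B$ be a standard Brownian motion with augmented filtration $\{\mathcal F(t)\}$, and fix $0<\delta<T$. We take $B$ to be one-dimensional; in higher dimensions the constructions simply use its first coordinate.

For a horizon $S\ge T$, let $\mathbb L^{2\infty}$, $\mathbb L^{21}$ and $\mathbb L^{22}$ be the spaces of progressively measurable processes on $[0,S]$ whose $L^\infty$, $L^1$ and $L^2$ norms in time, respectively, lie in $L^2(\Omega)$. Write $\mathbb X^n_S$ for the separable Banach space $\mathbb L^{21}\times\mathbb L^{22}$ of $\mathbb R^n$-valued pairs $(\dot W,H_W)$. Given a deterministic continuous path $w_0$ on $[-\delta,0]$, such a pair is identified with the process that equals $w_0$ on $[-\delta,0]$ and satisfies $dW=\dot W\,dt+H_W\,dB$. Put $W_\delta(t)=W(t-\delta)$.

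Define $\Phi$ by (1.1) with $S$ in place of $T$. We call the problem *admissible* if it satisfies the following conditions, which are Assumptions 2.1–2.3 of [12] for adapted data.

1. $L$ and $l$ are proper, lower semicontinuous and convex in their Euclidean arguments. They are jointly measurable with respect to the Borel sets and, respectively, the progressive $\sigma$-field and $\mathcal F(S)$.
2. They have affine minorants with integrable constant terms, and with coefficients in $\mathbb L^{21}\times\mathbb L^{21}\times\mathbb L^{2\infty}\times\mathbb L^{22}$ and $L^2(\mathcal F(S))$, respectively.
3. They are integrable along some element of $\mathbb L^{2\infty}\times\mathbb L^{2\infty}\times\mathbb L^{21}\times\mathbb L^{22}$ and of $L^2(\mathcal F(S))$, respectively.

A dual variable is a pair $(P,\dot Q)$, where $dP=\dot P\,dt+H_P\,dB$, $P(0)$ is constant, $\dot P,\dot Q\in\mathbb L^{21}$ and $H_P\in\mathbb L^{22}$. Set
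$$\widehat Q(t)=\mathbb E[\dot Q(t+\delta)\mathbf 1_{\{t\le S-\delta\}}\mid\mathcal F(t)].$$
With $L^*$ and $l^*$ denoting convex conjugates, the dual function of [12, Theorem 3.1] is
$$\begin{aligned}\Psi(P,\dot Q)={}&\mathbb E\bigg[\int_0^SL^*(t,\dot P-\widehat Q,\dot Q,P,H_P)\,dt+l^*(-P(S))\bigg]\\&+\langle P(0),w_0(0)\rangle-\mathbb E\int_0^\delta\langle\dot Q(t),w_0(t-\delta)\rangle\,dt.\end{aligned}$$
Itô's formula gives, as in [12, proof of Theorem 3.2],
$$\Phi(W)+\Psi(P,\dot Q)=\mathbb E\bigg[\int_0^SA_1(t)\,dt+A_2\bigg],\tag{2.1}$$
where
$$\begin{aligned}A_1={}&L(t,W,W_\delta,\dot W,H_W)+L^*(t,\dot P-\widehat Q,\dot Q,P,H_P)\\&-\langle\dot P-\widehat Q,W\rangle-\langle\dot Q,W_\delta\rangle-\langle P,\dot W\rangle-\langle H_P,H_W\rangle,\\A_2={}&l(W(S))+l^*(-P(S))+\langle P(S),W(S)\rangle.\end{aligned}$$
Both $A_1$ and $A_2$ are nonnegative. If $\Phi(W)$ and $\Psi(P,\dot Q)$ are finite, admissibility makes each of their terms integrable.

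The original variables, denoted by $U$, will have zero initial path, which can be arranged by subtracting a deterministic function. Auxiliary states may have any deterministic continuous initial path. In our constructions it is zero.

**Definition 2.1.** Let $F\colon\mathbb X^n_T\to\mathbb R\cup\{\infty\}$, $\tau\ge0$ and $S=T+\tau$. A *lift* of $F$ with $N$ auxiliary states and *overrun* $\tau$ is an admissible problem on $\mathbb X^{n+N}_S$ such that
$$F(U)=\inf\{\Phi(W):\pi W=U\}\qquad\text{for all }U\in\mathbb X^n_T,$$
where $\pi W$ is the restriction to $[0,T]$ of the first $n$ components of $W$.

Let $a$ be a bounded progressively measurable $\mathbb R^n$-valued process on $[0,T]$, extended by zero. Adding the running cost $\langle a(t),U(t)\rangle$ to $L$ gives another admissible problem, with primal and dual functions $\Phi^a$ and $\Psi^a$. When $\inf\Phi^a$ is finite, its duality gap is
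$$\gamma(a)=\inf\Phi^a+\inf\Psi^a\in[0,\infty].$$

**Definition 2.2.** A lift is *gap-free* if $\gamma(a)=0$ for every such $a$.

Note that this asks only that the dual problem compute the conjugate of $F$ correctly on linear running costs. If $\gamma(a)>0$, the optimality conditions $A_1=A_2=0$ of [12, Theorem 3.2] have no solution.

## 3. A lower bound for the duality gap

We need a standard estimate for the least singular value $s_{\min}$ of a randomly perturbed matrix; compare [10]. The important feature is its uniformity in $C$.

**Proposition 3.1.** *Let $\Xi$ be an $M\times M$ matrix with independent entries uniform on $[-\rho,\rho]$. Then $\mathbb E\,s_{\min}(\Xi-C)\ge\rho/(4M^2)$ for every deterministic matrix $C$.*

*Proof.* If $s_{\min}(\Xi-C)\le\eta$, some column of $\Xi-C$ lies within $\eta\sqrt M$ of the span of the others. Fix a column, condition on the others, and choose a unit vector orthogonal to them. One of its coordinates has modulus at least $M^{-1/2}$, so the probability for that column is at most $M\eta/\rho$. Hence $\mathbb P(s_{\min}(\Xi-C)\le\eta)\le M^2\eta/\rho$. Take $\eta=\rho/(2M^2)$. □

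By a lift of a set we mean a lift of the function equal to $0$ on the set and to $\infty$ elsewhere.

**Theorem 3.1.** *Consider a lift of a linear subspace $\mathcal S\subset\mathbb X_T^n$ with $N$ auxiliary states and overrun $\tau$. Let $t_0\in(0,T)$ and $t_1=\min(t_0,S-\delta)$. Suppose that $u_1,\dots,u_M$ and $a_1,\dots,a_M$ are smooth deterministic $\mathbb R^n$-valued functions on $[0,T]$ such that*

(i) *$u_i=0$ on $[0,t_1]$, and $\xi u_i\in\mathcal S$ for every centred $\xi\in L^2(\mathcal F(t_1))$;*

(ii) *$\mathbb E\int_0^T\langle a_j,U\rangle\,dt=0$ for all $U\in\mathcal S$;*

(iii) *$\int_{t_0}^T\langle a_j,u_i\rangle\,dt=\mathbf 1_{\{i=j\}}$.*

*If $M>N+\dim\operatorname{span}\{u_1(t_0),\dots,u_M(t_0)\}$, then there is $c_0>0$ such that, with $a_0=0$,*
$$\max_{0\le j\le M}\gamma(Ra_j)\ge c_0R-3\qquad\text{for all }R>0.$$

*Proof.* The past and the future of $t_0$ interact through $W(t_0)$ and through the delayed path. We reveal random data so shortly before $t_1$ that fixed dual variables cannot detect them in the delayed path.

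*Step 1: bounded primal variables.* Let $\mathcal E$ be the Banach space of centred elements of $L^2(\mathcal F(t_1);\mathbb R^M)$. For $r\in\mathbb N$, let $\mathcal E_r$ consist of those $\xi\in\mathcal E$ for which some $W$ satisfies
$$\pi W=\sum_i\xi_iu_i,\qquad\Phi(W)\le1,\qquad\|W\|_{2\infty}\le r.\tag{3.1}$$
By (i), these sets cover $\mathcal E$. Baire's theorem gives $r$, $\rho>0$ and $\xi^0\in\mathcal E_r$ such that the closure of $\mathcal E_r$ contains the closed ball of radius $\rho\sqrt M$ about $\xi^0$. Let $W^0$ satisfy (3.1) for $\xi^0$. None of these choices depends on $R$.

*Step 2: dual variables.* Fix $R$ and let $\gamma_R$ be the maximum in the statement, which we may assume finite. By (ii), $\inf\Phi^{Ra_j}=0$. We can therefore choose $(P^j,\dot Q^j)$ with $\Psi^{Ra_j}(P^j,\dot Q^j)\le\gamma_R+1$ for $0\le j\le M$. Put
$$q^j(t)=\mathbb E[\dot Q^j(t)-\dot Q^0(t)\mid\mathcal F(t_0)],\qquad t_0<t<t_1+\delta.$$
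For $0<\varepsilon<t_1$, let $\mathcal G_\varepsilon$ be generated by $\mathcal F(t_1-\varepsilon)$ and the increments of $B$ after $t_1$. As $\varepsilon\downarrow0$, these $\sigma$-fields increase to the $\sigma$-field generated by $B$. Martingale convergence for Bochner integrable functions shows that
$$q^j_\varepsilon(t)=\mathbf 1_{\{t<t_1+\delta-\varepsilon\}}\mathbb E[q^j(t)\mid\mathcal G_\varepsilon]$$
converges to $q^j$ in $L^2(\Omega;L^1(t_0,t_1+\delta))$. Fix $\varepsilon$ so that all these distances are at most $1/(2r)$.

*Step 3: random data.* Construct $\Xi$ as in Proposition 3.1 from the increments of $B$ on $(t_1-\varepsilon,t_1)$. It is independent of $\mathcal G_\varepsilon$, and its columns $\Xi^i$ belong to $\mathcal E$ and have norm at most $\rho\sqrt M$. For $1\le i\le M$, choose $\xi^i\in\mathcal E_r$ with
$$\|\xi^i-\xi^0-\Xi^i\|_2\le1/R,\tag{3.2}$$
and let $W^i$ satisfy (3.1) for $\xi^i$. Define
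$$C_{ji}=\int_{t_0}^{t_1+\delta}\langle q^j(t),(W^i-W^0)(t-\delta)\rangle\,dt,$$
and define $C^\varepsilon$ in the same way with $q_\varepsilon^j$ in place of $q^j$. Then $C^\varepsilon$ is $\mathcal G_\varepsilon$-measurable, and
$$\mathbb E|C_{ji}-C^\varepsilon_{ji}|\le1.\tag{3.3}$$

*Step 4: the rank inequality.* For $0\le i,j\le M$, form $A_1$ and $A_2$ from $W^i$, $(P^j,\dot Q^j)$ and the cost $Ra_j$, and put
$$\Delta_{ji}=\mathbb E\bigg[\int_{t_0}^SA_1\,dt+A_2\,\bigg|\,\mathcal F(t_0)\bigg].$$
By (2.1) and (ii), $\Delta_{ji}\ge0$ and $\mathbb E\Delta_{ji}\le\gamma_R+2$.

Apply Itô's formula to $\langle P^j,W^i\rangle$ on $[t_0,S]$. The stochastic integrals are martingales by the Burkholder–Davis–Gundy inequality. In conditional expectation, the term containing $\widehat Q^j$ cancels the part of $\int\langle\dot Q^j,W^i_\delta\rangle\,dt$ beyond $t_1+\delta$. Using (iii), we obtain
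$$\begin{aligned}\Delta_{ji}={}&y_i+y_j^*+R\xi^i_j+\langle P^j(t_0),W^i(t_0)\rangle\\&-\int_{t_0}^{t_1+\delta}\langle\mathbb E[\dot Q^j(t)\mid\mathcal F(t_0)],W^i(t-\delta)\rangle\,dt.\end{aligned}$$
Here $\xi^i_0=0$. The variable $y_i$ collects the terms in the original $L$ and $l$, and depends only on $i$. The variable $y^*_j$ collects the conjugate terms, and depends only on $j$. Consequently, for $1\le i,j\le M$,
$$\Delta_{ji}-\Delta_{j0}-\Delta_{0i}+\Delta_{00}=R(\xi^i_j-\xi^0_j)+\Pi_{ji}-C_{ji},$$
where $\Pi_{ji}=\langle(P^j-P^0)(t_0),(W^i-W^0)(t_0)\rangle$.

The vectors $(W^i-W^0)(t_0)$ lie in $\operatorname{span}\{u_1(t_0),\dots,u_M(t_0)\}\times\mathbb R^N$, so $\Pi$ is singular. By (3.2) and (3.3), each entry of $R\Xi-C^\varepsilon+\Pi$ has $L^1$ norm at most $4\gamma_R+10$. Conditioning on $\mathcal G_\varepsilon$ and applying Proposition 3.1 gives
$$\frac{R\rho}{4M^2}\le\mathbb E\,s_{\min}(R\Xi-C^\varepsilon)\le M^2(4\gamma_R+10).$$
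The result follows with $c_0=\rho/(16M^4)$. □

## 4. Moving average delay with a general kernel

Let $k\in L^2(0,\delta)$, extended by zero to $\mathbb R$. Write $(k*X)(t)=\int_0^\delta k(s)X(t-s)\,ds$ and
$$\mathcal S_k=\{(X,Y)\in\mathbb X^2_T:Y=k*X\text{ on }[0,T]\}.$$
This is a closed linear subspace. The reduction in [12, Section 5] is a lift of $\mathcal S_k$ for $k(s)=e^{-\lambda s}$, with $N=0$ and $\tau=0$.

The *order* of $k$ on an open interval is the least degree of a nonzero real polynomial $p$ such that $p(d/ds)k=0$ there in the sense of distributions. It is $\infty$ if there is no such $p$, and $0$ if the interval is empty. If the order $d$ is finite, then on that interval $k$ is an exponential polynomial $c^\top e^{\Gamma s}f$, with $c,f\in\mathbb R^d$ and $\Gamma\in\mathbb R^{d\times d}$. Conversely, exponential polynomials have finite order.

**Theorem 4.1.** *Let $k\in L^2(0,\delta)$ and $\tau\ge0$, and let $d$ be the order of $k$ on $(0,\delta-\tau)$.*

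(i) *For every lift of $\mathcal S_k$ with overrun $\tau$ and $N<d-1$ auxiliary states, the supremum of $\gamma(a)$ over smooth deterministic $a$ with $\inf\Phi^a=0$ is infinite.*

(ii) *If $d<\infty$, there is a gap-free lift with overrun $\tau$ and $d+1$ auxiliary states. If also $\tau=0$, there is one with $\max(d-1,0)$ auxiliary states. In both cases the dual infimum is attained whenever $\inf\Phi^a$ is finite.*

*In particular, a gap-free lift with overrun $\tau$ exists if and only if $k$ is an exponential polynomial on $(0,\delta-\tau)$. For $\tau\ge\delta$, one auxiliary state suffices for every $k$.*

### 4.1. The lower bound

**Proposition 4.1.** *For $0\le t_1<t_0<T$, the dimension of*
$$\mathcal Z=\{(k*x)|_{(t_0,T)}:x\in C_c^\infty(t_1,t_0)\}$$
*is at least the order of $k$ on $(0,T-t_1)$.*

*Proof.* Suppose that $\mathcal Z$ is finite-dimensional. Differentiation maps it into itself, since $(k*x)'=k*x'$. If $p$ is the characteristic polynomial of this map, the distribution $p(d/ds)k$ annihilates every test function $x(t-\cdot)$ with $t\in(t_0,T)$ and $x\in C_c^\infty(t_1,t_0)$. Each point of $(0,T-t_1)$ has a neighbourhood in which all test functions are of this form. Hence $p(d/ds)k=0$ on $(0,T-t_1)$. □

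*Proof of Theorem 4.1(i).* We may assume that $\tau<\delta$. Take $t_0\in(S-\delta,T)$, so that $t_1=S-\delta$ and $T-t_1=\delta-\tau$. Put $M=N+2\le d$. By Proposition 4.1, there are $x_i\in C_c^\infty(t_1,t_0)$ and $b_j\in C_c^\infty(t_0,T)$ with $\int b_j\,(k*x_i)\,dt=\mathbf 1_{\{i=j\}}$ for $i,j\le M$. The functions
$$u_i=(x_i,k*x_i),\qquad a_j(t)=\bigg(-\int_0^\delta k(s)b_j(t+s)\,ds,\ b_j(t)\bigg)$$
satisfy conditions (i)–(iii) of Theorem 3.1. Since $x_i(t_0)=0$, the vectors $u_i(t_0)$ span a space of dimension at most one, and that theorem applies. □

### 4.2. Construction of a gap-free lift

The idea is to impose $Y=k*X$ through the single condition $\int_0^T(Y-k*X)\,dB=0$. After the order of integration is exchanged, the coefficient of $X(s)$ becomes known by time $s+\delta$, which is when $X(s)$ returns as the delayed state.

*Proof of Theorem 4.1(ii).* Write $k=k_0+k_1$, where $k_0(s)=c^\top e^{\Gamma s}f\,\mathbf 1_{(0,\delta)}(s)$ and $k_1$ vanishes on $(0,\delta-\tau)$. Let $\kappa$ be a progressively measurable version of
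$$\kappa(t)=\int_0^Tk_1(r-t+\delta)\,dB(r).$$
The variable $\kappa(t)$ is $\mathcal F(t)$-measurable, independent of $\mathcal F(t-\delta)$ for $t\ge\delta$, and Gaussian with variance at most $\|k_1\|_2^2$. It vanishes for $t\ge T+\min(\tau,\delta)$.

Introduce states $Z\in\mathbb R^d$ and $V\in\mathbb R$. Let $L$ and $l$ be zero when the constraints
$$\begin{aligned}dZ&=(\Gamma Z+fX-e^{\Gamma\delta}fX_\delta)\,dt,\\dV&=-\kappa X_\delta\,dt+\mathbf 1_{[0,T]}(Y-c^\top Z)\,dB,\qquad V(S)=0,\end{aligned}\tag{4.1}$$
hold, and infinite otherwise. This problem is admissible. For given $(X,Y)$, the two differential equations determine $(Z,V)\in\mathbb X_S^{d+1}$; here $\kappa X_\delta\in\mathbb L^{22}$ by independence. The first equation gives $c^\top Z=k_0*X$. The stochastic Fubini theorem gives
$$\int_0^T(k_1*X)\,dB=\int_0^TX(s)\kappa(s+\delta)\,ds=\int_0^S\kappa X_\delta\,dt.$$
Thus $V(S)=\int_0^T(Y-k*X)\,dB$. By the Itô isometry, (4.1) is a lift of $\mathcal S_k$.

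Now let $a=(a_1,a_2)$ be a bounded cost with $\inf\Phi^a$ finite. Then $a$ annihilates $\mathcal S_k$ and $\inf\Phi^a=0$. Test this with $X=\xi x$, where $\xi\in L^2(\mathcal F(s))$ and $x\in C_c^\infty(s,T)$. These processes span a dense subspace of $\mathbb L^{22}$ on $[0,T]$, so
$$a_1(t)=-\mathbb E\bigg[\int k(r-t)a_2(r)\,dr\,\bigg|\,\mathcal F(t)\bigg]\qquad d\mathbb P\otimes dt\text{-a.e.}\tag{4.2}$$
Define a dual variable by
$$\begin{gathered}P_Z(t)=-\mathbb E\bigg[\int_t^Se^{\Gamma^\top(r-t)}c\,a_2(r)\,dr\,\bigg|\,\mathcal F(t)\bigg],\qquad P_V(t)=\int_0^ta_2\,dB,\\\dot Q_X=\langle e^{\Gamma\delta}f,P_Z\rangle+\kappa P_V,\end{gathered}$$
with all other components zero. We have $\dot Q_X\in\mathbb L^{21}$, because $\kappa$ and $P_V$ have bounded fourth moments. Also $\dot P_Z=ca_2-\Gamma^\top P_Z$. The conditional Itô isometry yields
$$\widehat Q_X(t)=\mathbb E\bigg[\int k_1(r-t)a_2(r)\,dr-\int_{t+\delta}^\infty c^\top e^{\Gamma(r-t)}f\,a_2(r)\,dr\,\bigg|\,\mathcal F(t)\bigg],$$
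both sides being zero for $t>S-\delta$. With (4.2), this gives $\langle f,P_Z\rangle-\widehat Q_X=a_1$.

At this dual variable, the conjugate Lagrangian is the supremum over $(x,y,z,x_\delta)$ of
$$\begin{aligned}&-\widehat Q_Xx+\langle\dot P_Z,z\rangle+\dot Q_Xx_\delta+\langle P_Z,\Gamma z+fx-e^{\Gamma\delta}fx_\delta\rangle\\&\qquad-\kappa P_Vx_\delta+a_2(y-c^\top z)-a_1x-a_2y.\end{aligned}$$
Every coefficient vanishes. Moreover $l^*(-P(S))=0$, since only the $V$-component of $P(S)$ can be nonzero. Hence $\Psi^a(P,\dot Q)=0$.

If $\tau=0$ and $d\ge1$, then $k_1=0$. Choose coordinates in which $c$ is the first basis vector, identify $Y$ with $Z_1$, and omit $V$. The same calculation applies without $P_V$ and leaves $d-1$ auxiliary states. If $\tau=d=0$, use the constraint $Y=0$ and the zero dual variable. □

### 4.3. The role of the delayed variable

In the delay-free setting of [1], random coefficients and an overrun do not help, even if duality is ignored.

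**Proposition 4.2.** *If $k\ne0$, then $\mathcal S_k$ has no lift whose Lagrangian is independent of $W_\delta$.*

*Proof.* Suppose that such a lift has $N$ auxiliary states, and put $M=N+3$ and $t_0=T/2$. Since $k$ is nonzero but vanishes on $(\delta,T)$, its order on $(0,T)$ is infinite. Proposition 4.1 gives $x_1,\dots,x_M\in C_c^\infty(0,t_0)$ for which the $k*x_i$ are linearly independent on $(t_0,T)$. Put $x_0=0$, and choose $W^i$ of finite cost with $\pi W^i=(x_i,k*x_i)$.

There is an $\mathcal F(t_0)$-measurable vector $(\mu_1,\dots,\mu_M)$ with $\sum|\mu_i|=1/(M+1)$ and $\sum\mu_i(W^i-W^0)(t_0)=0$. The process
$$W=\frac1{M+1}\sum_{i=0}^MW^i+\mathbf 1_{(t_0,S]}\sum_{i=1}^M\mu_i(W^i-W^0)$$
belongs to $\mathbb X^{N+2}_S$. At each $(\omega,t)$, the triple $(W,\dot W,H_W)$ is a convex combination of the corresponding triples for the $W^i$, so $W$ has finite cost. But on $[0,T]$ the second sum changes $Y$ and leaves $X$ unchanged. Thus $\pi W\notin\mathcal S_k$, a contradiction. □

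## 5. The inclusion of arbitrary convex functionals

We now show that the obstruction in Theorem 4.1 comes entirely from duality.

**Theorem 5.1.** *Let $0<\delta<T$. Every proper lower semicontinuous convex function $F\colon\mathbb X_T^n\to\mathbb R\cup\{\infty\}$ has a lift with one auxiliary state and no overrun. The functions $L(\omega,t,\cdot)$ and $l$ can be chosen polyhedral, and the infimum in Definition 2.1 is attained whenever it is finite.*

The auxiliary state first records a list of numbers describing the whole process $U$ and its cost. The delay carries this list forward. A randomly selected test forces the list to be deterministic and correctly priced, and a stochastic integral forces $U$ to be the process described.

### 5.1. A linear description of the functional

The first step uses the classical Banach–Mazur representation of a separable Banach space as a quotient of $\ell^1$.

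**Proposition 5.1.** *There are a bounded sequence $(U_j)_{j\ge1}$ in $\mathbb X_T^n$ and countably many equations $\sum_je_jz_j=b$, with $|e_j|\le1$ and $|b|\le1$, having the following properties. One equation has $|e_j|=1$ for all $j$. If $\mathcal K$ is the set of nonnegative solutions in $\ell^1$ of all the equations, then*
$$F(U)=\min\Big\{z_1-z_2:z\in\mathcal K,\ \sum_jz_jU_j=U\Big\},\qquad\min\varnothing=\infty.\tag{5.1}$$

*Proof.* By separation and separability, the epigraph of $F$ is an intersection of countably many half-spaces $\{(U,r):\lambda_i(U)+\mu_ir\le b_i\}$. Scale them so that $\|\lambda_i\|+|\mu_i|+|b_i|\le2^{-i}$ for $i\ge1$.

Let $U_4,U_6,\dots$ be dense in the unit ball, and let all other $U_j$ be zero. By successive approximation, every $U$ equals $\sum z_jU_j$ for some nonnegative summable $z$. Take the equations
$$\sum_j\lambda_i(U_j)z_j+\mu_i(z_1-z_2)+z_{2i+3}=b_i\quad(i\ge1),\qquad\sum_{j\ne3}z_j-z_3=0.$$
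Every $z\in\mathcal K$ gives a point $(\sum z_jU_j,z_1-z_2)$ of the epigraph. Every point of the epigraph arises in this way, because its slacks $z_{2i+3}$ are $O(2^{-i})$. □

### 5.2. Construction of the lift

Write $T=K\delta+\alpha$, with $K\ge1$ an integer and $0<\alpha\le\delta$.

*Blocks, cells and slots.* Put $s_g=\alpha/(1+2^{-g})$ for $g\in\mathbb Z$. The *blocks* $D_g=[s_g,s_{g+1})$ partition $(0,\alpha)$. Cut each block into $3^K$ equal *cells*. Cut each cell into consecutive *slots* of relative lengths $1/2,1/4,\dots$. The $p$th slot of each cell has *label* $j(p)$, where the fixed sequence $j(\cdot)$ takes every positive integer value infinitely often.

For a slot $I$, put
$$\varphi_I(t)=\operatorname{dist}(t,\mathbb R\setminus I),\qquad\chi_I=\mathbf 1_I\Big/\int\varphi_I\,dt.$$
Let $I_j$ be the first slot with label $j$ in the first cell of $D_0$.

*Tests.* Attach an unknown $z_I$ to each slot. The *tests* are the equations $z_I-z_{I'}=0$ for distinct slots with equal labels, together with the equations of Proposition 5.1 with $z_{I_j}$ in place of $z_j$. Inserting trivial equations where necessary, list them as
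$$\sum_Ie^i_Iz_I=b^i,\qquad i\ge0,$$
so that test $0$ is trivial and test $i$ involves only slots in $(0,s_i)$.

For each $i\ge1$, choose an event of probability $2^{-i}$ determined by the increment of $B$ across $D_i$. Let $J$ be the largest $i$ whose event occurs, or $0$ if none does. Then $J$ is almost surely finite and is $\mathcal F(\alpha)$-measurable. For $i\ge1$,
$$\mathbb P(J=i)>0\quad\text{and}\quad\{J=i\}\text{ is independent of }\mathcal F(s_i).\tag{5.2}$$

*Copy intervals.* For $g\ge1$, put $G_{g,0}=D_g$. For $1\le h\le K$, let $G_{g,h}$ be the middle third of $G_{g,h-1}$ if the increment of $B$ across $D_{g+1}+(h-1)\delta$ is positive, and the last third otherwise. Let $C_{g,h}$ be the cell immediately to the left of $G_{g,h}$, so that $C_{g,h}\subset G_{g,h-1}$. Both $G_{g,h}$ and $C_{g,h}$ are known by time $\alpha+(h-1)\delta\le h\delta$.

The *copy intervals* are the sets $G_{g,h}+h\delta$ with $g>J$ and $1\le h<K$. Let $\mathcal C$ be their union and put $\mathcal R=[\alpha,T]\setminus\mathcal C$. Both sets are progressively measurable.

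*The stochastic integral.* Choose a Borel function $\theta$ from $[0,T]$ to the standard basis of $\mathbb R^{2n}$ that takes each value on a set of positive measure in every interval. Define
$$\Lambda_U(t)=\int_0^t\mathbf 1_{\mathcal R}\,\langle\theta,(U,U_\delta)\rangle\,dB,\qquad M_j=\Lambda_{U_j}.$$
The linear map $U\mapsto\Lambda_U$ is bounded from $\mathbb X_T^n$ to $\mathbb L^{2\infty}$.

**Proposition 5.2.** *If $\Lambda_U(T)=0$, then $U=0$.*

*Proof.* By the Itô isometry, the choice of $\theta$ and continuity, $U$ and $U_\delta$ vanish on the interior of $\mathcal R$. The boundary of $\mathcal R$ is countable. Hence, for almost every $t$, we have $U(t)=0$ almost surely on $\{t\in\mathcal R\}\cup\{t+\delta\in\mathcal R\}$.

Fix such a $t\in(0,T)$. It surely belongs to $\mathcal R$ unless $t\in D_g+h\delta$ for some $g\in\mathbb Z$ and $0\le h<K$. In that case, $t+\delta\in\mathcal R$ surely if $g\le0$ or $h=K-1$.

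Otherwise $t+\delta\notin\mathcal R$ requires $t-h\delta\in G_{g,h+1}$. This is either impossible or prescribes the sign of the increment of $B$ across $D_{g+1}+h\delta$, according to the $(h+1)$th ternary digit of the position of $t-h\delta$ in $D_g$. That increment is independent of $\mathcal F(t)$. So $U(t)$ vanishes on an event of positive probability independent of it, and therefore vanishes almost surely. Continuity completes the proof. □

*Reading the list.* For $g>J$ and $1\le h\le K$, let $\sigma_{g,h}$ be the right endpoint of $C_{g,h}+h\delta$. It is also the left endpoint of $G_{g,h}+h\delta$. Put $\sigma_{J,h}=\alpha+(h-1)\delta$, and note that $\sigma_{g,h}\uparrow\alpha+h\delta$ as $g\to\infty$.

Let $I_{ghp}$ be the $p$th slot of $C_{g,h}$, and let $\zeta_{ghp}$ be the left endpoint of $I_{ghp}+h\delta$. If $p'$ is the largest index below $p$ with $j(p')=j(p)$, put $\zeta'_{ghp}=\zeta_{ghp'}$. If there is no such index, put $\zeta'_{ghp}=\sigma_{g-1,h}$. These times are $\mathcal F(\alpha+(h-1)\delta)$-measurable and at least $\alpha+(h-1)\delta$, so they are stopping times. Define
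$$m_{ghp}=M_{j(p)}(\zeta_{ghp})-M_{j(p)}(\zeta'_{ghp})$$
on $\{g>J\}$, and $m_{ghp}=0$ otherwise. For $g>J$, telescoping gives
$$\sum_{p:\,j(p)=j}m_{ghp}=M_j(\sigma_{g,h})-M_j(\sigma_{g-1,h}).\tag{5.3}$$
We also have
$$\sup_j\bigg\|\sum_{g,h}\ \sum_{p:\,j(p)=j}|m_{ghp}|\bigg\|_2<\infty.\tag{5.4}$$
Indeed, an increment of $M_j$ between stopping times at most $\eta$ apart has $L^2$ norm at most $\sqrt\eta\,\|U_j\|_{2\infty}$. If $p'$ exists, we can take $\eta=\alpha2^{1-g-p'}$. If it does not and $g>J+1$, we can take $\eta=\alpha2^{1-g}$. The square roots of these bounds are summable, uniformly in $j$. For each $j$ there remain $K$ terms, with $g=J+1$, and each is at most $2\sup_t|M_j(t)|$.

*The constraints.* Define the progressively measurable processes
$$\mu(t)=\sum_Ie^J_I\chi_I(t-\delta),\qquad\nu(t)=\sum_{g,h,p}m_{ghp}\,\chi_{I_{ghp}}(t-h\delta),\qquad\psi(t)=\frac{b^J}{s_0}\mathbf 1_{[\delta,\delta+s_0)}(t).$$
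Each sum has at most one nonzero term at any time. The processes $\mu$ and $\psi$ vanish outside $[\delta,\delta+s_J)$, which precedes all copy intervals and the support of $\nu$. All three processes vanish outside $\mathcal R$.

Impose the following constraints on a scalar state $V$.

(a) On each slot $I$: $V\ge0$, $H_V=0$ and $\varphi_I\dot V=\varphi_I'V$.

(b) On $\mathcal C$: $V=V_\delta$.

(c) On $\mathcal R$: $\dot V=(\mu-\nu)V_\delta-\psi$ and $H_V=\langle\theta,(U,U_\delta)\rangle$.

(d) $V(T)=0$.

Let $L=(\chi_{I_1}-\chi_{I_2})V$ where (a)–(c) hold, and let $l=0$ where (d) holds. Elsewhere both are infinite. These functions are polyhedral and satisfy the first two conditions of admissibility.

### 5.3. Exactness of the lift

*Proof of Theorem 5.1.* We show that the pairs $(U,\Phi(U,V))$ with finite cost are exactly the pairs $(\sum z_jU_j,z_1-z_2)$ with $z\in\mathcal K$. By (5.1) this proves the theorem. Since $F$ is proper, it also gives the third condition of admissibility.

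*Every feasible process comes from $\mathcal K$.* Suppose that (a)–(d) hold. By (a), $V=z_I\varphi_I$ on each slot $I$, where $z_I\ge0$ is $\mathcal F(\sup I)$-measurable. In particular, $V$ vanishes at the endpoints of every cell and at $\alpha$. By (b) and induction,
$$V(t)=V(t-h\delta)\qquad\text{for }t\in G_{g,h}+h\delta,\quad g>J,\quad0\le h<K.$$
Thus $V$ vanishes at both ends of each copy interval, and $\int\mathbf 1_{\mathcal C}\,dV=0$ by dominated convergence for stochastic integrals. Since $C_{g,h}\subset G_{g,h-1}$, we also have $V_\delta(t)=z_I\varphi_I(t-h\delta)$ on $I+h\delta$ whenever $I=I_{ghp}$ and $g>J$.

Integrating (c) and using (d) now gives
$$0=\Big(\sum_Ie^J_Iz_I-b^J\Big)+\Lambda_U(T)-\sum_{g,h,p}m_{ghp}z_{I_{ghp}}.\tag{5.5}$$
The sum of the absolute values of the terms in the two series is at most $1+\int_0^T|\dot V|\,dt$, which is integrable.

The expression in parentheses is $\mathcal F(\alpha)$-measurable. The variable $\Lambda_U(T)$ has conditional mean zero given $\mathcal F(\alpha)$. So does each $m_{ghp}z_{I_{ghp}}$, since it is integrable and $z_{I_{ghp}}$ is known at the start of the martingale increment $m_{ghp}$. Taking conditional expectations in (5.5) shows that test $J$ holds almost surely.

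The event that test $i$ holds, with its series converging absolutely, belongs to $\mathcal F(s_i)$ and contains $\{J=i\}$ up to a null set. By (5.2), it has probability one. Hence all the tests hold.

In particular, $z_I$ depends only on the label $j$ of $I$; call it $z_j$. Slots with label $j$ occur arbitrarily close to $0$, so $z_j$ is deterministic by Blumenthal's zero–one law. The equation with all $|e_j|=1$ gives $z\in\ell^1$, and so $z\in\mathcal K$. By (5.3) and (5.5),
$$\Lambda_U(T)=\sum_jz_jM_j(T)=\Lambda_{\sum z_jU_j}(T).$$
Proposition 5.2 yields $U=\sum z_jU_j$. The cost is $z_1-z_2$.

*Every element of $\mathcal K$ gives a feasible process.* Let $z\in\mathcal K$ and $U=\sum z_jU_j$. Put $z_I=z_j$ when $I$ has label $j$. The function $v=\sum_Iz_I\varphi_I$ is Lipschitz on $[0,\alpha]$ and vanishes at both ends. Define $V$ through its coefficients as follows.

- On $[0,\alpha]$, take $(\dot V,H_V)=(v',0)$.
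- On a copy interval $G_{g,h}+h\delta$, take $(\dot V(t),H_V(t))=(v'(t-h\delta),0)$.
- On $\mathcal R$, use (c) with $V_\delta(t)$ replaced by $v(t-h\delta)$ for $t\in[h\delta,h\delta+\alpha)$, $1\le h\le K$. Outside these intervals $\mu$ and $\nu$ vanish.

We have $\sum_I|e^J_I|z_I\le2\|z\|_{\ell^1}$. Together with (5.4) and Minkowski's inequality, this shows that $\dot V\in\mathbb L^{21}$. Also $H_V\in\mathbb L^{22}$.

The increments of $V$ across copy intervals vanish, and test $J$ holds. Therefore (5.3) gives
$$V(\sigma_{g,h})=\Lambda_U(\sigma_{g,h})-\sum_jz_jM_j(\sigma_{g,h})=0,\qquad g>J,\quad1\le h\le K.$$
It follows that $V(t)=v(t-h\delta)$ on each copy interval $G_{g,h}+h\delta$. This proves (b). It also shows that the replacement made in (c) agrees with $V_\delta$ wherever $\mu$ or $\nu$ is nonzero, so (c) holds. Condition (a) holds by construction, and (d) follows on letting $g\to\infty$ with $h=K$. The cost is again $z_1-z_2$. □

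Note that the auxiliary state cannot be dispensed with. Let $u$ be smooth and deterministic, with $u=0$ on $[0,T/2]$ and $u(T)=1$, and let $\xi$ be the sign of $B(T/2)$. Comparing paths shows that every functional of the form (1.1) satisfies
$$\Phi(\xi u)+\Phi(-\xi u)=\Phi(u)+\Phi(-u).$$
The convex function $F(U)=|\mathbb EU(T)|$ does not.

We finish with two constraints for which exact reformulation is possible but a duality gap is unavoidable.

**Example 5.1.** Let $k\in L^2(0,\delta)$ be any kernel other than an exponential polynomial, such as $e^{-s^2}$ or $(1+s)^{-1}$. By Theorem 5.1, $\mathcal S_k$ has a lift on $[0,T]$ with one auxiliary state. By Theorem 4.1(i), every lift on $[0,T]$, with any finite number of states, has arbitrarily large or infinite duality gaps for smooth deterministic linear costs. For the lift of Theorem 5.1, the primal problems concerned have optimal solutions, yet the optimality conditions of [12, Theorem 3.2] have none.

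The two kernels named have infinite order on every subinterval of $(0,\delta)$. For them the gaps persist for every overrun $\tau<\delta$, and they disappear at $\tau=\delta$ with the one-state lift (4.1).

**Example 5.2.** Let
$$\mathcal S=\{X\in\mathbb X^1_T:\mathbb EX(t)=0\text{ for all }t\in[0,T]\}.$$
A single expectation constraint is usually removed by adding a martingale to the state, as in [2]. Theorem 5.1 removes this whole continuum of constraints with one auxiliary state.

However, consider any lift of $\mathcal S$, with $N$ auxiliary states and any overrun. Take $t_0=T-\delta$, so that $t_1=t_0$. Let $u_i=a_i$, $1\le i\le N+1$, be $L^2$-orthonormal functions in $C_c^\infty(t_0,T)$. All the hypotheses of Theorem 3.1 hold, so the duality gaps are unbounded. Hence $\mathcal S$ has no gap-free lift, however far the horizon is prolonged.
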